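# Under a Universal Prior, a Pessimist's Reliance on Its Mentor Can Fade Uncomputably Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pessimistic agent of Cohen and Hutter (2020) plans against the most probable world-models that together hold more than $\beta$ of its posterior, and it sometimes defers to a mentor. Their results on the merging of these top models and on the decay of querying come without rates. We show how slow both can be. For every prior and every $\beta\ge1/2$, we determine the worst-case cumulative prediction error of the top models up to absolute constants. Its expectation is finite for all model classes exactly when the prior has finite guesswork. We then take the prior $2^{-K}$ over computable or polynomial-time models. Here the relevant rate is $\tau(t)=\sum_{n\ge t}2^{-K(n)}$, which vanishes more slowly than any computable function that decreases to zero. In every environment of the class where the chance of maximal reward stays away from 0 and 1, the query probability is almost surely $\Omega(\tau(t))$, whatever $\beta$ and the mentor are. In one environment that always pays the maximal reward, with a mentor that always takes the same action, a sufficiently pessimistic agent defers for a busy-beaver number of consecutive steps, with probability only exponentially small in the busy beaver's argument.

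## 1 Introduction

An agent that stays safe by asking for help is useful if it soon stops needing the help. Cohen and Hutter (2020) construct a Bayesian agent that probably never causes an unprecedented event by itself. They argue that its probability of querying a mentor tends to zero. The argument rests on their Merging of Top Opinions Lemma: all models in the highest-posterior set of mass $\beta$ eventually predict as the truth does.

One would expect these limits to come with good rates. The Bayes mixture and the most probable model both have finite expected total prediction error under every prior. The top set behaves differently. Many very light models can jointly hold more than $1-\beta$ of the posterior. Their combined weight forces the top set to admit them, and they can then be wrong one at a time.

Let the truth have prior weight $w_0$, and let the other models have weights $w_1\ge w_2\ge\cdots$. We show the following.

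- For $\beta\ge1/2$ and $T\ge2$, the expected cumulative error of the worst top model, maximized over classes with these weights, has order
$$\min\Big\{T,\ \sum_{j\ge1}\ln\Big(1+\frac{\min\{j,T\}\,w_j}{(1-\beta)\,w_0}\Big)\Big\}.$$
It stays bounded exactly when the *guesswork* $\sum_j jw_j$ is finite. (Theorem 4, Corollary 5)
- Under the universal prior, for $\beta$ close enough to 1, this error is $\Theta(T\tau(T))$ when the data are fair coin flips. The lower bound holds for every choice of credible sets. (Theorem 7)
- Under the universal prior, if the chance of maximal reward stays away from 0 and 1, the agent almost surely makes $\Omega(T\tau(T))$ queries, for every $\beta$ and every mentor. This order is attained in a special case with a known deterministic mentor. (Theorem 8, Proposition 10)
- For $\beta\ge1/2$, the number of deferrals forced by pessimism has, in the worst case, the same tail as the prior. Under the universal prior and for $\beta$ close enough to 1, a world of coin flips and constant rewards produces busy-beaver stretches of forced deferral. (Theorems 11 and 12)

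The third point rules out a bound of $Tg(T)$ queries for any computable $g$ decreasing to zero. For instance, the agent eventually makes more than $T/\log\log\log T$ queries. These lower bounds concern this agent, and do not apply to every agent with its safety guarantee.

Section 2 sets up notation, Section 3 reviews related work, and Section 4 recalls the agent. Sections 5 and 6 contain the results on merging and on querying. Appendix A contains the remaining proofs.

## 2 Notation

**Prediction.** A class is a countable indexed family $P=Q_0,Q_1,Q_2,\dots$ of measures on sequences over a finite alphabet. Data are drawn from $P$, and we call the $Q_j$ with $j\ge1$ *rivals*. The prior weights $w_j$ are positive and sum to at most 1, with $w_1\ge w_2\ge\cdots$. Sums over $j$ run over rivals. For a finite class, we pad the list with zeros in formulas. Let
$$y_j=\frac{w_j}{w_0},\qquad L_j(t)=\frac{w(Q_j\mid x_{<t})}{w(P\mid x_{<t})}=y_j\frac{Q_j(x_{<t})}{P(x_{<t})}.$$
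Each $L_j$ is a nonnegative supermartingale under $P$. We often use Ville's inequality: a nonnegative supermartingale started at $a$ ever reaches $b$ with probability at most $a/b$.

The error of a model at time $t$ is the squared Hellinger distance
$$H_t(Q)=\sum_x\Big(\sqrt{P(x\mid x_{<t})}-\sqrt{Q(x\mid x_{<t})}\Big)^2\in[0,2].$$
Its square root bounds the one-step variation distance.

**Interaction.** Actions, observations and rewards lie in finite sets $\mathcal A\ni0$, $\mathcal O\supseteq\{0,1\}$ and $\{0,1\}\subseteq\mathcal R\subset[0,1]$. A percept is an observation and a reward. A world-model $\nu$ gives a distribution over percepts after each history $h_{<t}$ and action $a_t$. We write $\nu(h)$ for the probability of the percepts in $h$ given its actions. For $\gamma\in[0,1)$,
$$V^\pi_\nu(h_{<t})=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma^{k-t}r_k\ \Big|\ h_{<t}\Big].$$
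As in Cohen and Hutter (2020), the true environment $\mu$ belongs to the countable class $\mathcal M$ and never pays 0. The notation $w_j,y_j,L_j$ carries over, with $\mu$ in place of $P$.

**The universal prior.** Let $K$ be prefix complexity, and put
$$\mathbf m(n)=2^{-K(n)},\qquad \tau(T)=\sum_{n\ge T}\mathbf m(n),\qquad \mathrm{BB}(n)=\max\{N:K(N)\le n\}.$$
The busy beaver function $\mathrm{BB}$ eventually exceeds every computable function. We allow either of two enumerations $\nu_1,\nu_2,\dots$, each with a set $I$ of admitted indices.

- *Computable models.* Take the standard enumeration of lower semicomputable chronological semimeasures (Hutter, 2005), and let $I$ index those that are proper probability distributions.
- *Polynomial-time models.* Enumerate sampling programs with an explicit polynomial clock, which emit a default percept if time runs out. Let $I$ contain every index.

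The *universal prior* on $\mathcal M=\{\nu_e:e\in I\}$ is $w(\nu)=\sum_{e\in I:\nu_e=\nu}\mathbf m(e)$. For prediction, we use the same definitions with binary observations and no actions or rewards.

We use the coding theorem (Li and Vitányi, 2019) in the following form. If $a(z)\ge0$ is lower semicomputable with finite sum, and $z\mapsto e(z)$ is computable, then for some $c>0$,
$$\mathbf m(e(z))\ge c\,a(z)\quad\text{for all }z.\tag{1}$$
For every computable, positive, nonincreasing $g\to0$, we have
$$\frac{\tau(T)}{g(T)}\to\infty,\qquad \tau(T^2)\ge c\,\tau(T),\qquad \sum_{j\ge n}w_j\le\tau(n).\tag{2}$$
For the first claim, apply (1) to $a(n)=\sqrt{g(n)}-\sqrt{g(n+1)}$, which gives $\tau(T)\ge c\sqrt{g(T)}$. The second follows from $\mathbf m(n^2)\ge c\,\mathbf m(n)$. For the third, at most $n-1$ rivals have a program index below $n$, and the others weigh at most $\tau(n)$ in total.

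In results about the universal prior, implicit constants may depend on everything except time.

## 3 Related Work

Blackwell and Dubins (1962) prove that opinions merge in total variation. Cohen and Hutter (2020) extend this to all top models at once. Huttegger et al. (2025) characterize randomness of individual sequences through one-step merging.

Quantitative results are known for other ways of using a posterior. The Bayes mixture has expected total squared error at most $\ln(1/w_0)$ (Solomonoff, 1978; Hutter, 2005). For the most probable model, Poland and Hutter (2005) prove a bound of order $1/w_0$. They show it is sharp using rivals that are refuted one at a time, and our first construction builds on that example. Poland (2006) bounds the error of posterior sampling under entropy conditions on the prior.

The closest result for a *set* of models is due to Cohen, Hutter and Nanda (2022). They admit a model if its posterior is at least $\alpha$ times the total posterior of the models ranked at least as high. Their imitator's cubed query probabilities then have expected sum $O(|\mathcal A|\alpha^{-3}/w_0)$. That set need not hold a fixed share of the posterior. Theorem 4 shows that, for the original top set, no bound on the total error can depend only on $w_0$ and $\beta$. The quantity that appears instead, guesswork, was studied by Massey (1994).

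Ebtekar and Cohen (2026) give a different agent with a universal prior, a similar safety guarantee, and $O(T^{2/3}\log T)$ expected deferrals. They point out that the analysis of the pessimistic agent lacks rates. Theorem 8 shows that no better analysis could supply a comparable query bound. They also recall that confidence in statements about the infinite future can grow uncomputably slowly, and contrast this with short-horizon prediction. Our lower bounds need only a fixed horizon, and they hold for averages over time. Lemma 9 uses their idea of adding up the weight of all models that punish a given event.

Lemma 6 is a quantitative relative of a device of Hutter and Muchnik (2004), who place extra prior mass along the computable approximations of a random sequence. The relation between the tail of $\mathbf m$ and busy beavers is studied by Andreev (2016).

## 4 Agent Definition

This section recalls the definitions of Cohen and Hutter (2020). None of our proofs relies on their performance results.

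### 4.1 Pessimism

Rank the models by posterior weight. For $\beta\in(0,1)$, the *top set* $\mathcal M^\beta_t$ is the shortest initial segment with total posterior greater than $\beta$. Equivalently, a model belongs to it when the models ranked ahead of it hold at most $\beta$. The set is finite, and its members have positive posterior. Ties go to the smaller index, a convention used only in the constructions for Theorems 4 and 11. We write
$$\lambda=\frac{\beta}{1-\beta},\qquad s_n=\lambda\sum_{j\ge n}y_j,\qquad \mathrm{Err}_T=\sum_{t\le T}\max_{Q\in\mathcal M^\beta_t}H_t(Q).$$

The pessimistic value is
$$Y_t=\max_\pi\min_{\nu\in\mathcal M^\beta_t}V^\pi_\nu(h_{<t}),$$
where $\pi$ ranges over deterministic policies. When the agent acts for itself, it takes the first action of a maximizer.

### 4.2 The Mentor

The agent also keeps a posterior over a countable class of policies containing the mentor's. At time $t$ it samples a policy $\hat\pi$ and a world-model $\hat\nu$ from its posteriors, and sets $X_t=V^{\hat\pi}_{\hat\nu}(h_{<t})$. It draws i.i.d. noise $Z_t>0$ with $\Pr[Z_t>1]>0$ and $\Pr[Z_t<\delta]>0$ for every $\delta>0$.

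The agent lets the mentor choose the action if $X_t>Y_t+Z_t$ or if $Y_t=0$. Let $q_t$ indicate such a query, and let $\theta_t$ be its probability given the past. A deferral is *forced* if $Y_t=0$. Let $D$ be the lifetime number of forced deferrals.

## 5 Merging Results

The first lemma says that a rival enters the top set only with support from rivals no heavier than itself.

**Lemma 1 (Entering the Top Set).**

(i) *If $\beta\ge1/2$ and a rival $Q_i$ is in $\mathcal M^\beta_t$, then $\sum_{j:L_j(t)\le L_i(t)}L_j(t)\ge1/\lambda$. In particular, for every integer $k\ge0$,*
$$kL_i(t)+\sum_{j>k}L_j(t)\ge1/\lambda.\tag{3}$$

(ii) *For any $\beta$, if $\sum_jL_j(t)\ge1/\lambda$, then the highest-ranked rival is in $\mathcal M^\beta_t$.*

The second lemma charges errors to a bounded potential. For $c>0$, let $f_c(L)=L/(c+L)$.

**Lemma 2 (Errors Cost Weight).** *The process $f_c(L_j(t))$ is a supermartingale. When $c\le L_j(t)<2c$, its conditional expected decrease is at least $\frac29H_t(Q_j)$. Consequently,*
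$$\mathbb E\sum_t\sum_jH_t(Q_j)\,\mathbf 1[L_j(t)\ge c]\le\frac{9}{c\,w_0}.\tag{4}$$

Both lemmas are proved in Appendix A.

**Corollary 3 (Finite Total Error).** *For every $\beta$, $\mathrm{Err}_\infty<\infty$ almost surely.*

**Proof.** The top set grows with $\beta$, so assume $\beta\ge1/2$. For $k\ge1$, Ville's inequality shows that $\sum_{j>k}L_j(t)<1/(2\lambda)$ for all $t$, with probability at least $1-2s_{k+1}$. On that event, (3) gives $L_i(t)>1/(2\lambda k)$ for every top rival, so the total error is almost surely finite by (4). Let $k\to\infty$. ∎

The expectation can nonetheless be infinite. Define
$$F_T=\sum_j\ln\big(1+\lambda\min\{j,T\}\,y_j\big).$$

**Theorem 4 (Speed of Top Opinions).** *Fix the prior weights, $\beta\in[1/2,1)$ and $T\in\{2,3,\dots,\infty\}$. Every class with these weights satisfies*
$$\mathbb E\,\mathrm{Err}_T\le108\min\{T,F_T\}.$$
*Some class of distinct measures on binary sequences with these weights satisfies*
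$$\mathbb E\,\mathrm{Err}_T\ge\tfrac18\min\{T,F_T\}.$$

**Proof idea.** The top set reaches down to relative weight about $1/(\lambda n)$ only if the rivals beyond the $n$th supply much of the support required by Lemma 1. So errors at that depth can be charged to those rivals. Rival $j$ then pays only for depths down to about $1/(\lambda j)$. This is the source of the factor $j$.

**Proof.** *Upper bound.* For $k\in\mathbb Z$, put $c_k=2^{-k}/(6\lambda)$ and
$$\Phi_k(t)=\sum_jf_{c_k}(L_j(t)),\qquad \Psi_k(t)=\sum_{j>2^k}f_{c_k}(L_j(t)).$$
Both are nonnegative supermartingales with finite initial values.

Let $t_k$ be the first time that a top rival has $L_i<2c_k$. Since $f_c(L)\ge L/(3c)$ for $L\le2c$, Lemma 1(i) gives $\Phi_k(t_k)\ge1/(3\lambda c_k)=2^{k+1}$. The rivals $j\le2^k$ contribute at most $2^k$ to this sum. Thus, on $\{t_k<\infty\}$,
$$\Psi_k(t_k)\ge\tfrac12\Phi_k(t_k)\ge2^k.$$
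Let $\mathrm{Err}^{(k)}$ be the sum of $H_t(Q_j)$ over all pairs $(t,j)$ with $Q_j\in\mathcal M^\beta_t$ and $c_k\le L_j(t)<2c_k$. No such pair occurs before $t_k$. Lemma 2 and optional stopping give
$$\mathbb E\,\mathrm{Err}^{(k)}\le\tfrac92\,\mathbb E[\Phi_k(t_k);\,t_k<\infty]\le9\Psi_k(1),\qquad \Pr[t_k<\infty]\le2^{-k}\Psi_k(1).$$

For finite $T$, let $k^*=\lfloor\log_2T\rfloor$. If $t_{k^*}=\infty$, then $\mathrm{Err}_T\le\sum_{k<k^*}\mathrm{Err}^{(k)}$. Otherwise, we use $\mathrm{Err}_T\le2T\le4\cdot2^{k^*}$. For $T=\infty$, we have $\mathrm{Err}_\infty\le\sum_k\mathrm{Err}^{(k)}$. In all cases,
$$\mathbb E\,\mathrm{Err}_T\le9\sum_{k:\,2^k\le T}\Psi_k(1)\le9\sum_j\ \sum_{k:\,2^k\le\min\{j,T\}}f_{c_k}(y_j).$$
Now
$$\ln(1+y/c)-\ln(1+y/(2c))=-\ln\big(1-f_c(y)/2\big)\ge f_c(y)/2.$$
By telescoping, the inner sum is at most $2\ln(1+6\lambda\min\{j,T\}y_j)$. Since $\ln(1+6u)\le6\ln(1+u)$, we obtain $\mathbb E\,\mathrm{Err}_T\le108F_T$. Also, $\mathrm{Err}_T\le2T$.

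*First construction.* Let $p_0=1$ and $p_n=\min\{1,s_n\}$. Let $Q_n$ be the point mass on $0^{2n-1}10^\infty$. For each rival $n$, after $0^{2n-2}$ the truth emits 0 with probability $p_n/p_{n-1}$. In every other situation it emits 0 surely.

The history $0^{2n-1}$ has probability $p_n$. After it, the surviving rivals are $Q_n,Q_{n+1},\dots$, and
$$\sum_jL_j(2n)=\frac{s_n}{\lambda p_n}\ge\frac1\lambda.$$
By Lemma 1(ii), $Q_n$ is in the top set, and its error is 2. So, with $n_0=\lfloor T/2\rfloor$,
$$\mathbb E\,\mathrm{Err}_T\ge2A,\qquad\text{where } A=\sum_{n\le n_0}p_n.\tag{5}$$

*Second construction.* Let the truth be the point mass on $0^\infty$. We define the rivals' predictions along this sequence recursively. While $\sum_jL_j\ge1/\lambda$, the highest-ranked rival predicts a fair bit, and the others predict 0 surely. Such a step halves the largest $L_j$. By Lemma 1(ii), it contributes error $2-\sqrt2>1/2$.

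Only finitely many halvings can happen above any positive level. If the process never stopped, $\sum_jL_j$ would tend to 0 by dominated convergence. So it stops after some number $J$ of steps. To make the models distinct, let rival $j$ predict 1 surely at step $J+j$. All unspecified predictions are 0 surely.

Put $u_j=\lambda jy_j$, and suppose $u_j\ge4$. Then $J\ge1$. Let $v$ be the last value that was halved. The halved values are nonincreasing, so at the end of the halving, $\min\{y_i,v/2\}\le L_i\le v$ for every $i$. Hence
$$1/\lambda>\sum_{i\le j}L_i\ge j\min\{y_j,v/2\},$$
which forces $v<2/(\lambda j)$. Rival $j$ was therefore halved at least $\log_2(u_j/2)\ge\frac12\ln(1+u_j)$ times. It follows that
$$\mathrm{Err}_T\ge\tfrac14\min\{T,G\},\qquad\text{where } G=\sum_{j:u_j\ge4}\ln(1+u_j).\tag{6}$$

*Combining the two.* We claim that $\min\{T,F_T\}\le7A+\min\{T,G\}$. If $T$ is finite and $p_{n_0}=1$, then $T\le3n_0=3A$, and the claim holds. Otherwise, split the terms of $F_T$ into three groups.

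- The terms with $j>n_0$, present only for finite $T$, sum to at most $Ts_{n_0}=Tp_{n_0}\le3A$.
- A term with $j\le n_0$ and $u_j<4$ is at most $\min\{2,u_j\}\le2p_{\lceil j/2\rceil}$, because $s_{\lceil j/2\rceil}\ge u_j/2$. These terms sum to at most $4A$.
- The remaining terms sum to at most $G$.

This proves the claim. Since $7/2+4<8$, one of the bounds (5) and (6) is at least $\frac18\min\{T,F_T\}$. ∎

**Corollary 5 (Guesswork Criterion).** *Fix any $\beta\in(0,1)$. Then $\mathbb E\,\mathrm{Err}_\infty<\infty$ for every class with the given weights if and only if $\sum_jjw_j<\infty$.*

**Proof.** We have $F_\infty\le\lambda\sum_jjy_j$, and the error increases with $\beta$. Conversely, (5) holds for every $\beta$, and $\sum_n\min\{1,s_n\}$ diverges if $\sum_ns_n=\lambda\sum_jjy_j$ does. ∎

For fixed weights and $\beta\ge1/2$, Theorem 4 gives these worst-case orders as $T\to\infty$.

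| Order of $w_j$ | Order of $\mathbb E\,\mathrm{Err}_T$ |
|---|---|
| $j^{-a}$ with $a>2$ | $1$ |
| $j^{-2}$ | $\log T$ |
| $j^{-a}$ with $1<a<2$ | $T^{2-a}$ |
| $1/(j\log^2j)$ | $T/\log T$ |

The Bayes mixture and the most probable model have bounded error in every row.

The classes above were built to fit the prior. We now show that the universal prior is slow on its own class, with a fair coin as the truth. Let $\ell(T)=\lceil\log_2(4/\tau(T))\rceil$, which is $O(\log T)$ by (2).

**Lemma 6 (A Window of Late Mass).** *There is a computable sequence $S_1,S_2,\dots$ of disjoint finite sets of binary strings, with prefix-free union and with $|\sigma|\ge k$ for $\sigma\in S_k$, that has the following property.*

*Let $\zeta=\sum_{e\in I}\mathbf m(e)\zeta_e$, where the $\zeta_e$ are uniformly lower semicomputable semimeasures, and are measures for $e\in I$. Then there is a constant $C$ such that, for every $T$, a sequence of fair coin flips has probability at least $\tau(T)/4$ of satisfying*
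$$\zeta(x)\le C2^{-|x|}\qquad\text{and}\qquad\sum_{\sigma\in S(x)}2^{-|\sigma|}=2^{-|x|}\tag{7}$$
*for all $x=x_{<t}$ with $\ell(T)<t\le T$. Here $S(x)$ is the set of extensions of $x$ in $\bigcup_{k\ge T}S_k$.*

The proof is in Appendix A. It gathers the prior mass that is enumerated after stage $T$ onto an event of probability about $\tau(T)$. The same coding theorem that gives this mass its weight prevents the rest of the class from gaining more than a constant factor there.

**Theorem 7 (Overconfident Credible Sets).** *Take the universal prior, and let $P$ be the fair coin. There is $\beta_0<1$ such that the following holds for all $\beta\ge\beta_0$ and all $T$. With probability at least $\tau(T)/4$, at every time $\ell(T)<t\le T$, every set of posterior greater than $\beta$ contains a model that is certain of the next flip. Moreover, $\mathbb E\,\mathrm{Err}_T=\Theta(T\tau(T))$.*

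**Proof.** For $\sigma\in\bigcup_kS_k$, let $Q_\sigma$ print $\sigma$ and then flip fair coins. These models are distinct, and $w(Q_\sigma)\ge c2^{-|\sigma|}$ by (1). Apply Lemma 6 to the Bayes mixture. By (7), the models $Q_\sigma$ with $\sigma\in S(x_{<t})$ have total posterior at least $c/C$. Each is certain of $x_t$, because $|\sigma|\ge T\ge t$. So $\beta_0=\max\{1/2,1-c/C\}$ proves the first claim, and
$$\mathbb E\,\mathrm{Err}_T\ge(2-\sqrt2)(T-\ell(T))\,\tau(T)/4.$$

For the upper bound, (2) gives $F_T\le\sum_{n\le T}s_n\le(\lambda/w_0)\sum_{n\le T}\tau(n)$. Also by (2), the terms with $n<\sqrt T$ sum to $o(T\tau(T))$, and every other term is $O(\tau(T))$. Apply Theorem 4. ∎

## 6 Querying Results

The agent has two reasons to defer, and each is enough to prevent a computable rate. We begin with the sampling rule. Say that $\mu$ has *noisy rewards* if, for some $\kappa>0$,
$$\kappa\le\mu(r_t=1\mid h_{<t}a_t)\le1-\kappa$$
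for every action and every history with $\mu(h_{<t})>0$. One example is an environment that pays $1/2$ or $1$ by a fair coin, whatever the agent does.

**Theorem 8 (Uncomputably Slow Querying).** *Take the universal prior, and let $\mu\in\mathcal M$ have noisy rewards. For every $\beta\in(0,1)$, every $\gamma$, every admissible noise distribution and every mentor, almost surely*
$$\liminf_{t\to\infty}\frac{\theta_t}{\tau(t)}>0\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\sum_{t\le T}q_t}{T\tau(T)}>0.$$

**Proof idea.** We use the standard representation of a stochastic environment as a mixture of deterministic ones. The class contains copies of $\mu$ with the first $k$ steps of randomness fixed in advance. Most copies are refuted, but for $k>t$ the survivors together fit the data as well as $\mu$ does. A constant fraction of them expect a run of good luck to start now. When the agent samples one of those, it credits the luck to the mentor.

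**Proof.** *The pessimistic value stays away from 1.* Each world-model, together with the agent and the true mentor, induces a measure on sequences of tuples $(q_t,a_t,o_t,r_t)$. The factors for $q_t$ and $a_t$ do not depend on the world-model, so the posterior over these measures is the agent's posterior. By Corollary 3, their largest one-step error over the top set tends to 0 almost surely.

Suppose $Y_t>0$, and let $a^*$ be the action the agent would choose. It is played with probability at least $\Pr[Z_t>1]>0$. The squared Hellinger distance between the joint one-step laws is the average, over actions, of the squared distance between the percept laws. So for all large such $t$, every top model has $\nu(r_t=1\mid h_{<t}a^*)\le1-\kappa/2$.

Let $r^*$ be the largest reward below 1, and put $\delta=(1-\gamma)(1-r^*)\kappa/4$. Bounding all later rewards by 1 gives
$$Y_t\le1-2\delta\quad\text{for all large }t,\text{ almost surely.}\tag{8}$$

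*Deterministic copies of $\mu$.* A *table* $d$ of depth $k$ assigns a percept to each nonempty action sequence of length at most $k$. Draw a random table in order of increasing depth, sampling each entry from $\mu$ given its action sequence and the entries at that sequence's prefixes. Let $\mu_k(d)$ be the probability of drawing $d$. For a history $h$ of length at most $k$, the table agrees with $h$ with probability $\mu(h)$.

The function $\mu_k(d)$ is lower semicomputable. Indeed, it is zero unless every history in the table has positive $\mu$-probability, and in that case it is a finite product of computable ratios.

Let $\nu_d$ follow $d$ for $k$ steps, and afterwards emit observation 0 and reward 0 forever. Tables with $\mu_k(d)>0$ contain no zero rewards, so they give distinct models, even across depths. Since $\sum_{k,d}\mathbf m(k)\mu_k(d)\le1$, (1) gives
$$w(\nu_d)\ge c\,\mathbf m(k)\,\mu_k(d).$$

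*Lucky copies.* Choose an integer $b\ge1$ with $\gamma^b\le\delta$, and put $N=|\mathcal A|+\dots+|\mathcal A|^b$. Call a table of depth $k\ge t+b$ *lucky* if it agrees with $h_{<t}$ and then pays 1 for the next $b$ steps, whatever actions are taken. The second condition concerns $N$ entries, each of which pays 1 with conditional probability at least $\kappa$. So the lucky tables of depth $k$ have $\mu_k$-probability at least $\kappa^N\mu(h_{<t})$.

Every lucky table has $\nu_d(h_{<t})=1$. Summing over depths,
$$\sum_{d\text{ lucky}}w(\nu_d\mid h_{<t})\ge\frac{c\,\kappa^N}{w_0}\,\tau(t+b)\,w(\mu\mid h_{<t}).\tag{9}$$
If the sampled model is lucky, then $X_t\ge1-\gamma^b\ge1-\delta$ for any sampled policy. If also $Z_t<\delta$ and (8) holds, the agent defers. So $\theta_t$ is eventually at least $\Pr[Z_t<\delta]$ times the right side of (9).

The supermartingale $1/w(\mu\mid h_{<t})=1+\sum_jL_j(t)$ is almost surely bounded. For large $t$, (2) gives $\tau(t+b)\ge\tau(t^2)\ge c\,\tau(t)$. This proves the first claim.

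Since $\tau$ is nonincreasing, $\sum_{t\le T}\theta_t=\Omega(T\tau(T))$, which diverges. Lévy's conditional Borel–Cantelli lemma then gives $\sum_{t\le T}q_t\big/\sum_{t\le T}\theta_t\to1$ almost surely. ∎

For the next results we need to know which actions the agent takes. An *event* is a set $E$ of history–action pairs, and it *happens* at time $t$ if $h_{<t}a_t\in E$. Below, "decidable" and "computable" mean in polynomial time when the class is the polynomial-time one.

**Lemma 9 (Surely Respecting Precedent).** *Take the universal prior. For each decidable event $E$, there is $c_E>0$ such that, if $\beta\ge1-c_E$, an action chosen by the agent itself never makes $E$ happen for the first time.*

**Proposition 10 (The Rate Is Attained).** *Take the universal prior, and let $Z_t$ be uniform on $(0,2]$. Suppose the mentor is deterministic and computable, and is the only policy in the mentor class. Then for all $\beta$ close enough to 1 and every $\mu\in\mathcal M$ that never pays 0,*
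$$\mathbb E\sum_{t\le T}q_t=O(T\tau(T)).$$
*If $\mu$ has noisy rewards, the order is exactly $T\tau(T)$.*

Both are proved in Appendix A.

One could try to avoid Theorem 8 by changing the sampling rule. The forced deferrals would remain, and they are the ones the safety argument uses. We can determine their whole distribution in the worst case, up to factors of two.

**Theorem 11 (Forced Deferrals Inherit the Prior's Tail).** *Fix the prior weights and $\beta\ge1/2$. For every class, every mentor and every $n\ge1$,*
$$\Pr[D\ge n]\le2s_{\lfloor n/2\rfloor+1}.$$
*Some class with these weights has $\Pr[D\ge n]\ge\min\{1,s_n\}$ for all $n$ and every mentor. Hence, for each $a>0$, $\mathbb E D^a$ is finite for every class if and only if $\sum_jj^aw_j<\infty$.*

**Proof.** Say that a rival *falls* at time $t$ if it is in the top set and is certain that $r_t=0$, given $h_{<t}$ and the action played. Its posterior is zero afterwards, so it falls at most once.

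If $Y_t=0$, consider any deterministic policy that begins with the action played. Some top model gives that policy value 0. This model is not $\mu$, so it is a rival and it falls. Thus $D$ is at most the number of falls.

Let $k=\lfloor n/2\rfloor$. Let $W_t$ be $\sum_{j>k}L_j(t)$, with the term of each fallen rival frozen at its value when it fell. A fall is determined before the percept is drawn, so $W_t$ is a nonnegative supermartingale. It starts at $s_{k+1}/\lambda$. Except with probability at most $2s_{k+1}$, it always stays below $1/(2\lambda)$.

On that event, (3) gives $kL_i(t)>1/(2\lambda)$ for every top rival. If $k=0$, there are no top rivals, and $D=0$. Otherwise, each rival $j>k$ that falls contributes more than $1/(2\lambda k)$ to $W_t$ forever, so fewer than $k$ of them fall. Then $D<2k\le n$.

For the lower bound, generate observations by the first construction in Theorem 4, ignoring actions. Let $\mu$ always pay 1. Let rival $n$ pay 1 before step $2n$ and 0 from then on. With probability $p_n$, the observations begin with $0^{2n-1}$. In that case rival $i$ is in the top set at step $2i$ for each $i\le n$, and $Y_{2i}=0$.

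The claim about moments follows because $\sum_nn^{a-1}s_n$ converges exactly when $\sum_jj^aw_j$ does. ∎

Under the universal prior, a heavy tail appears in a world with no danger in it.

**Theorem 12 (Busy-Beaver Paralysis).** *Take the universal prior and $\mathcal O=\{0,1\}$. Let $\mu$ emit fair coin flips and always pay 1, and let the mentor always choose action 0. There is $\beta_0<1$ such that, for all $\beta\ge\beta_0$ and all large $n$,*
$$\Pr\big[\,Y_t=0\text{ for every }t\text{ with }n+3\le t\le\mathrm{BB}(n)\,\big]\ge2^{-n-2}.$$
*Moreover, $\Pr[D\ge T]=\Theta(\tau(T))$.*

**Proof idea.** On the event of Lemma 6, a constant share of the posterior is ours to arrange. We give some of it to *alarms*, each predicting that rewards stop at a particular step. We spread the rest over a much larger number of lighter models, the *ballast*. The top set cannot take in enough ballast without taking in an alarm for the current step.

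**Proof.** Apply Lemma 9 to the event that the action is not 0. For $\beta$ close enough to 1, all actions are then 0. Apply Lemma 6 with $\zeta_e$ equal to the observation marginal of $\nu_e$ when all actions are 0.

For $\sigma\in S_k$, let $\nu_{\sigma,u}$ ignore actions, emit $\sigma$ followed by fair coin flips, and pay 1 before step $u$ and 0 from then on. These models are distinct. Give them the *nominal weights*
$$\frac{c\,2^{-|\sigma|}}{k}\quad\text{for }1\le u\le k\ \text{(alarms)},\qquad\frac{c\,2^{-|\sigma|}}{k^2}\quad\text{for }k<u\le k+k^2\ \text{(ballast)}.$$
The nominal weights have finite sum. By (1), for small enough $c$, each model's prior weight is at least its nominal weight. Put $\eta=c/C$, and suppose $T\ge2/\eta$ and $\beta\ge1-\eta/2$.

Work on the event of Lemma 6. Fix $\ell(T)<t\le T$, and put $x=x_{<t}$ and $B=C2^{-|x|}$. The unnormalized posterior weights $w(\nu)\nu(h_{<t})$ sum to at most $\zeta(x)\le B$. For $\sigma\in S(x)$ and $u\ge t$, we have $\nu_{\sigma,u}(h_{<t})=1$.

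Suppose that no alarm $\nu_{\sigma,t}$ with $\sigma\in S(x)$ is in the top set. Let the top set have $N$ members. Each of them weighs at least as much as each of these alarms. So for $\sigma\in S(x)\cap S_k$,
$$\frac{c\,2^{-|\sigma|}}{k}\le\frac BN,\qquad\text{and therefore}\qquad\frac{c\,2^{-|\sigma|}}{k^2}\le\frac{B}{NT}.$$
By (7), the ballast for $S(x)$ has total nominal weight $c2^{-|x|}=\eta B$. The top set contains at most $N$ of these models, accounting for at most $B/T$ of that total. So the models outside the top set have unnormalized weight at least $(\eta-1/T)B$, and posterior at least $\eta/2\ge1-\beta$. This contradicts the definition of the top set.

Thus some $\nu_{\sigma,t}$ is in the top set, and $Y_t=0$. We have shown that, for all large $T$,
$$\Pr\big[\,Y_t=0\text{ for every }t\text{ with }\ell(T)<t\le T\,\big]\ge\tau(T)/4.\tag{10}$$
For $T=\mathrm{BB}(n)$, we have $\tau(T)\ge\mathbf m(T)\ge2^{-n}$ and $\ell(T)\le n+2$. This gives the first claim.

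Applying (10) at $2T$ gives $\Pr[D\ge T]\ge\tau(2T)/4$ for large $T$. Taking $\beta_0\ge1/2$, Theorem 11 gives $\Pr[D\ge T]\le2\lambda\,\tau(\lfloor T/2\rfloor+1)/w_0$. By (2), both bounds have order $\tau(T)$. ∎

The original safety bound does not need the light models that cause this behavior. Let $\mu_E$ be the model that agrees with $\mu$ until $E$ happens, and pays 0 from then on.

**Proposition 13 (Trimming).** *Replace $\mathcal M^\beta_t$ by the most probable model together with all models of posterior greater than $1-\beta$. Then, for every prior, $\mathbb ED\le1/((1-\beta)w_0)$. If $\mu_E\in\mathcal M$, the probability that the agent itself makes $E$ happen for the first time is at most $(1-\beta)/w(\mu_E)$, which is the bound of Cohen and Hutter (2020).*

**Proof.** Every rival in the trimmed set has $L_j>1-\beta$. Define $W_t$ as in Theorem 11, with $k=0$. Then $(1-\beta)D\le\lim_tW_t$, and this limit has expectation at most $1/w_0$.

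Until $E$ happens, the posterior of $\mu_E$ equals $w(\mu_E)/\big(w_0(1+\sum_jL_j)\big)$. The denominator is a nonnegative supermartingale that starts at no more than 1. By Ville's inequality, the posterior stays above $1-\beta$ until $E$ happens, except with probability at most $(1-\beta)/w(\mu_E)$. While it does, any policy that begins by making $E$ happen has pessimistic value 0. So the agent chooses another action or defers. ∎

Trimming controls only the forced deferrals. It leaves the sampling rule unchanged.

## 7 Conclusion

The total error of the top opinions is almost surely finite. Its worst-case expectation is governed by the guesswork of the prior. Under the universal prior, the pessimistic agent's query frequency has no computable rate of decay in any environment of the class with noisy rewards. For $\beta$ near 1, its forced deferrals alone can fill a busy-beaver stretch of time.

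Two questions remain open. The thresholds $\beta_0$ in Theorems 7 and 12 depend on the reference machine, and we do not know whether those theorems hold for every $\beta>0$. We have also matched the lower bound of Theorem 8 only in the setting of Proposition 10. With an unknown or stochastic mentor, the agent might query more often still.

## Appendix A. Proofs of Lemmas and of Proposition 10

**Proof of Lemma 1.** (i) If $L_i\ge1$, the term $j=i$ suffices, since $\lambda\ge1$. Otherwise, the truth is ranked ahead of $Q_i$. Measure weights relative to the truth. Let $U\ge1$ be the total weight ranked ahead of $Q_i$, and let $U'$ be the rest. Membership in the top set means $U\le\beta(U+U')$, so $U'\ge U/\lambda\ge1/\lambda$. Every model counted in $U'$ is a rival with $L_j\le L_i$. Inequality (3) follows by bounding each counted term with $j\le k$ by $L_i$.

(ii) Only the truth can be ranked ahead of the highest-ranked rival. Its posterior is $1/(1+\sum_jL_j)\le1/(1+1/\lambda)=\beta$. ∎

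**Proof of Lemma 2.** The function $f_c$ is increasing and concave, so $f_c(L_j)$ is a supermartingale.

Condition on $x_{<t}$, and suppose $z=L_j(t)/c\in[1,2)$. Let $R=Q_j(x_t\mid x_{<t})/P(x_t\mid x_{<t})$, with $x_t$ drawn from $P$. The decrease of $f_c(L_j)$ is
$$\frac z{1+z}-\frac{zR}{1+zR}=\frac z{(1+z)^2}\left[(1-R)+\frac{z(1-R)^2}{1+zR}\right].$$
We have $z/(1+z)^2\ge2/9$. Since $z\ge1$, we also have $z/(1+zR)\ge1/(1+R)\ge1/(1+\sqrt R)^2$. So the bracket has expectation at least
$$1-\mathbb ER+\mathbb E(1-\sqrt R)^2.$$
This equals $H_t(Q_j)$, because $1-\mathbb ER$ is the mass that $Q_j$ puts on symbols impossible under $P$.

Summing over time, the expected error of rival $j$ while $c\le L_j<2c$ is at most $\frac92f_c(y_j)\le\frac92y_j/c$. Summing over $j$ and over the levels $c,2c,4c,\dots$ gives (4). ∎

**Proof of Lemma 6.** Choose computable dyadic rationals $\mathbf m_k(n)$ that are nondecreasing in $k$, converge to $\mathbf m(n)$, and vanish for $n>k$. Put $\Omega_k=\sum_n\mathbf m_k(n)$ and $\Omega_\infty=\lim_k\Omega_k\le1$. Then
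$$\Omega_\infty-\Omega_{T-1}\ge\tau(T).$$
Associate each string $\sigma$ with the interval $[0.\sigma,\,0.\sigma+2^{-|\sigma|})$. Let $S_k$ be a finite set of strings of length at least $k$ whose intervals partition $[\Omega_{k-1},\Omega_k)$. It may be empty, and it can be computed from $k$. All these intervals are disjoint, so the union of the $S_k$ is prefix-free.

Fix $T$, and write $\ell=\ell(T)$. We may assume $\ell<T$, since otherwise there is nothing to prove. Let $\Gamma$ be the set of strings of length $\ell$ whose intervals have left endpoint at least $\Omega_{T-1}$ and right endpoint less than $\Omega_\infty$. The flips begin with a string of $\Gamma$ with probability at least
$$\tau(T)-2\cdot2^{-\ell}\ge\tau(T)/2.$$

Let $x$ extend or equal a string of $\Gamma$, with $|x|<T$. Its interval lies in $[\Omega_{T-1},\Omega_k)$ for some finite $k$. The strings of $S_T,\dots,S_k$ partition that interval and are longer than $x$. So the cylinder of $x$ is the finite disjoint union of the cylinders of $S(x)$. This proves the equality in (7).

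Next, define
$$a(k)=\sum_{e\ge1}\mathbf m(e)\sum_{\sigma\in S_k}\zeta_e(\sigma),$$
where the outer sum includes indices outside $I$. This function is lower semicomputable. By prefix-freeness, $\sum_ka(k)\le1$. So (1) gives $a(k)\le C_0\mathbf m(k)$ for some $C_0$. Since $\zeta$ is a finite measure,
$$\sum_{x\in\Gamma}\zeta(x)\le\sum_{k\ge T}a(k)\le C_0\tau(T).$$

Put $C=4C_0$. Consider the strings $x$ that extend or equal a string of $\Gamma$ and have $\zeta(x)>C2^{-|x|}$. Those that are minimal under the prefix order form a prefix-free set, whose fair-coin probability is at most $C_0\tau(T)/C=\tau(T)/4$. Removing their cylinders leaves an event of probability at least $\tau(T)/4$ on which (7) holds. ∎

**Proof of Lemma 9.** From an index $e$, compute an index $e'$ of the model that follows $\nu_e$ until $E$ happens, and from that step on emits observation 0 and reward 0. By padding, we may take $e\mapsto e'$ to be injective. It maps $I$ into $I$, and (1) gives $\mathbf m(e')\ge c_E\,\mathbf m(e)$.

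If $E$ has not happened before time $t$, then $\nu_{e'}(h_{<t})=\nu_e(h_{<t})$ for every $e\in I$. Therefore
$$\sum_{e\in I}\mathbf m(e')\,\nu_{e'}(h_{<t})\ge c_E\sum_{e\in I}\mathbf m(e)\,\nu_e(h_{<t}).$$
So the models $\nu_{e'}$ have total posterior at least $c_E\ge1-\beta$, and one of them is in the top set. Any policy that begins by making $E$ happen then has pessimistic value 0. If $Y_t>0$, no such policy is a maximizer. If $Y_t=0$, the agent defers. ∎

**Proof of Proposition 10.** Apply Lemma 9 to the event that the action differs from the mentor's, and take $\beta\ge\max\{1/2,1-c_E\}$. Then every action is the one the mentor would choose. Write $V_\nu$ for the mentor's value in $\nu$ at $h_{<t}$. We have $X_t=V_{\hat\nu}$ and $Y_t\ge\min_{\nu\in\mathcal M^\beta_t}V_\nu$.

Fix $T$. Call a rival *light* at time $t$ if $L_j(t)<T^{-1/2}$, and call all other models, including $\mu$, *heavy*. Let $\Lambda_t$ be the sum of $L_j(t)$ over the light rivals. Let $\Delta_t$ be the largest value of $|V_\nu-V_\mu|$ over the heavy models.

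The sampled model is light with probability at most $\Lambda_t$. By Lemma 1(i), the top set contains a light model only if $\lambda\Lambda_t\ge1$. If the sampled model and all top models are heavy, then $X_t-Y_t\le2\Delta_t$, and $Y_t=0$ requires $\Delta_t\ge r_*$, where $r_*$ is the smallest positive reward. Hence
$$\theta_t\le(1+\lambda)\Lambda_t+(1+1/r_*)\Delta_t.$$

Let $n=\lceil T^{1/4}\rceil$. Treating the rivals $j<n$ and $j\ge n$ separately, (2) gives
$$\mathbb E\Lambda_t\le nT^{-1/2}+\tau(n)/w_0=O(\tau(T)),$$
uniformly in $t$.

Choose a positive integer $b=O(\log T)$ with $\gamma^b\le1/T$. Let $\bar H_t$ be the largest squared Hellinger distance between a heavy model and $\mu$ over the next $b$ steps, under the mentor's policy. Then $\Delta_t\le1/T+\sqrt{\bar H_t}$.

Apply Lemma 2 with blocks of $b$ steps as symbols, once for each of the $b$ possible starting times. The bound (4) holds from any starting time, because $\mathbb E\sum_jL_j(t)\le1/w_0$ for every $t$. This gives $\mathbb E\sum_t\bar H_t\le9b\sqrt T/w_0$. By the Cauchy–Schwarz inequality and (2),
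$$\mathbb E\sum_{t\le T}\Delta_t=O\big(T^{3/4}\sqrt{\log T}\big)=o(T\tau(T)).$$
Summing the bound on $\theta_t$ proves the upper bound. For noisy rewards, the matching lower bound follows from Theorem 8 and Fatou's lemma. ∎
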